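# Agnostically Learning ReLU Networks with Unbounded Weights in Time $2^{\tilde O(\sqrt n)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that learns ReLU networks of constant size under the square loss, with no assumption on the weights, the input distribution or the label noise. For inputs in $\{0,1\}^n$ and any fixed $\epsilon>0$, it comes within $\epsilon$ of the best network in time $2^{\tilde O(\sqrt n)}$. For inputs with $b$-bit coordinates the time is $2^{\tilde O(\sqrt{nb})}$. The same bounds hold for agnostically learning halfspaces and functions of constantly many halfspaces, where the best published bound we know of is $2^{O(n/\log\log n)}$. The algorithm is improper. Under the Satisfiability Hypothesis, a proper learner needs time $2^{n^{1-o(1)}}$ even for one ReLU. The main tool is a central limit theorem for arbitrary distributions: a linear form is nearly Gaussian unless a reweighting of degree $\tilde O(\sqrt n)$ reveals a subspace correlated with it.

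## 1 Introduction

Goel, Klivans, Manurangsi and Reichman [GKMR20] studied the worst-case running time of training depth-2 ReLU networks. When inputs and weights have norm at most 1, they learn a ReLU properly in time $2^{O(1/\epsilon^2)}\mathrm{poly}(n)$ and give a matching conditional lower bound. An improper learner needs only $2^{O(1/\epsilon)}\mathrm{poly}(n)$ time [GKKT17]. The hard instances have dimension $n=\Theta(1/\epsilon^2)$, so on these instances improper learning replaces the exponent $n$ by $\sqrt n$.

This saving depends on the norm bound. The improper algorithm approximates the ReLU by a polynomial whose degree grows with the norm of the weights. Once that norm reaches $n$, it is no faster than exhaustive search. We study the problem with no norm bound.

**Definition 1.** A *$k$-ReLU* is a function $x\mapsto\sum_{j=1}^k a_j[\langle w^j,x\rangle+\theta_j]_+$, where $[s]_+=\max(s,0)$ and all parameters are arbitrary reals.

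**Definition 2.** Let $\mathcal X_{n,b}=\{-2^b,\dots,2^b\}^n$, where $1\le b\le n$. An *agnostic learner* for a class $\mathcal C$ receives samples from an arbitrary distribution on $\mathcal X_{n,b}\times[0,1]$. With probability at least $0.9$, it outputs a hypothesis whose expected loss exceeds the infimum over $\mathcal C$ by at most $\epsilon$. It is *proper* if the hypothesis belongs to $\mathcal C$.

**Question 1.** Does improper learning still beat exhaustive search by a square root in the exponent when the weights are unrestricted?

### 1.1 Our results

We answer this question affirmatively. Throughout, $\tilde O$ hides a fixed power of $\log n$.

**Theorem 1 (Learning ReLU Networks).** For all fixed $k$ and $\epsilon>0$, $k$-ReLUs are agnostically learnable over $\mathcal X_{n,b}$ under the square loss in time $2^{\tilde O(\sqrt{nb})}$. The same holds for networks of any depth with $k$ ReLUs in total.

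Real inputs in the unit ball can be rounded to a grid. For $k$-ReLUs with $|a_j|\le1$ and $\|w^j\|\le W$, where $2\le W\le 2^{n/2}$, this gives time $2^{\tilde O(\sqrt{n\log W})}$.

A difference of two ReLUs with large weights can compute a threshold, so the real difficulty lies in classification.

**Theorem 2 (Learning Halfspaces).** For all fixed $k$ and $\epsilon>0$, Boolean functions of $k$ arbitrary halfspaces are agnostically learnable over $\mathcal X_{n,b}$, with binary labels and the 0–1 loss, in time $2^{\tilde O(\sqrt{nb})}$.

Both theorems follow by linear regression over features computed from unlabeled data.

**Theorem 3 (A Dictionary for Halfspaces).** Given a multiset $S\subseteq\mathcal X_{n,b}$, a randomized algorithm running in time $2^{\tilde O(\sqrt{nb})}\mathrm{poly}(|S|)$ outputs $2^{\tilde O(\sqrt{nb})}$ functions $S\to[-1,1]$ with the following property. For every halfspace $h:\mathbb R^n\to\{0,1\}$, some linear combination $g:S\to[0,1]$ of these functions, with coefficients of $\ell_1$-norm $2^{\tilde O(\sqrt{nb})}$, satisfies
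$$\mathbb E_{\rm coins}\,\mathbb E_{x\in S}|g(x)-h(x)|=o(1)\qquad(n\to\infty).$$

Finally, we show that the learner has to be improper. The Exponential Time Hypothesis has recently been refuted (see [MIT26]), so we use the randomized form of the weaker Satisfiability Hypothesis [SH90, MIT26].

**Hypothesis 1.** For every $c>0$, no randomized algorithm decides 3SAT on formulas of size $s$ in time $2^{O(s^{1-c})}$.

**Theorem 4 (Lower Bound for Proper Learning).** Assuming Hypothesis 1, there is a constant $\epsilon>0$ such that, for every $c>0$, no proper agnostic learner for a single ReLU over $\mathcal X_{n,4}$ runs in time $2^{O(n^{1-c})}$.

**Model and parameters.** Running times are expected numbers of real arithmetic operations, with eigendecomposition and random sampling as primitives. Our hypotheses can be evaluated within the same time bounds. We do not track the dependence on $k$ and $\epsilon$, and the hidden power of $\log n$ is large.

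### 1.2 Related work

Esfandiari and Hajiaghayi [EH27] agnostically learn compositions of halfspaces over the Boolean cube in time $2^{O(n/\log\log n)}$. They allow many more halfspaces and much smaller $\epsilon$ than we do. Without noise, Alman, Patel and Servedio [APS26] learn functions of $k$ halfspaces over $\mathbb R^n$ in time $2^{\sqrt n(\log n)^{O(k)}}$, and Lu [Lu26] obtains $2^{O(\sqrt n)}$ for intersections of two halfspaces. For fixed accuracy and bit length, Theorem 2 matches these exponents up to logarithmic factors while allowing arbitrary labels. Polynomial time is ruled out under lattice assumptions [Tie23].

The standard agnostic algorithm is regression over a fixed feature space [KKMS08]. No fixed space of dimension $2^{n^{1-\Omega(1)}}$ approximates all halfspaces pointwise [KS10]. Diakonikolas, Kane and Ren [DKR25] overcame the analogous barrier for disjunctions by combining guessing with regression.

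Several of our ideas have earlier sources. Reweighting at cost $2^{\tilde O(\sqrt n)}$ to bias an inner product appears in work on the log-rank conjecture [Lov16, Rot14], and algorithmically in [BKS17, APS26]. Our reweighting process is a controlled Poisson version of Eldan's stochastic localization [Eld13], and its entropy computation is in the spirit of [Leh13]. Theorem 4 adapts the Set Cover reduction of [GKMR20].

### 1.3 Organization of the Paper

Section 2 outlines the proofs and Section 3 lists open questions. Appendix A fixes notation. Appendix B proves the central limit theorem and a variant for rare events. Appendix C turns these into a decomposition procedure, and Appendix D proves Theorem 3. Appendix E gives the learning algorithms and Appendix F the lower bound.

## 2 Proof Overview

We take $b=O(1)$ here. Let $t$ be the affine function defining the unknown halfspace.

**From Anti-Concentration to Approximation.** Suppose the inputs are isotropic and $\mathbb Et^2=1$. After discarding a few long inputs, $|t|=\tilde O(\sqrt n)$. If $t$ is also rarely close to zero, then a polynomial of degree $\tilde O(\sqrt n)$ approximates its sign. We therefore break the distribution into cells on which $t$ is anti-concentrated. The decomposition may depend on $t$, but its cells must come from one list of size $2^{\tilde O(\sqrt n)}$.

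**Exposing a Direction.** We enumerate the reweightings of the distribution by products of $\tilde O(\sqrt n)$ simple linear factors. For each one, we compute the eigenspaces on which the covariance changes. If these have large dimension, we split the cell and decrease the expected log-determinant of its covariance. If they have small dimension and are correlated with $t$, we have found a small subspace that explains part of $t$. We keep these subspaces in a chain of geometrically growing dimensions and repeat the test inside each member of the chain.

**The Central Limit Theorem.** Suppose no reweighting exposes $t$. We tilt the distribution along a component of $t$, always projecting away the directions in which the covariance has changed. This uses at most the relative entropy that a Gaussian would need. A variance lower bound shows that it uses at least that much, and near-equality forces the component to be Gaussian. A convexity argument then shows that the sum of the components along the chain is Gaussian too.

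**Unbounded Weights.** The values of $t$ may occupy polynomially many scales, and we cannot spend $\sqrt n$ bits on each. We show that a scale of probability $\delta$ costs only $\tilde O(\delta\sqrt n+\Delta/\sqrt n)$ bits, where $\Delta$ is the resulting decrease in log-determinant. The values of $\delta$ sum to $\tilde O(1)$, because each step reveals information about $\lfloor\log_2|t|\rfloor$. The values of $\Delta$ sum to $\tilde O(n)$, because the inputs are integer vectors.

## 3 Conclusions and Open Questions

The quadratic gap between the exponents of proper and improper learning persists without any bound on the weights. Three questions remain. Can the exponent be made polynomial in $1/\epsilon$ and $k$? Can the dependence on $b$ be removed? Is the exponent $\sqrt n$ optimal for improper learning? We prove no lower bound for improper learners.

## A Preliminaries and Notation

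We assume that $n$ is large, since otherwise the domain has bounded size. Set
$$r=\lceil\log_2n\rceil,\qquad K=\sqrt{nb},\qquad \beta=r^{-70},\qquad \z\eta=\beta^6,\qquad \eta=2^{-20r^2}.$$
Thus $\sqrt n\le K\le n$. Asymptotic notation is uniform in everything except $k$ and $\epsilon$. We write $|\cdot|$ for the Euclidean norm, $P_F$ for the orthogonal projection onto $F$, and $\mathbb E[Y;\mathcal A]$ for $\mathbb E[Y\mathbf 1_{\mathcal A}]$.

A *cell* is a nonzero function $p:S\to[0,1]$, and its *mass* is its average over $S$. The subscript $p$ refers to the distribution proportional to $p$. *Isotropic coordinates* for $p$ are affine coordinates $z\in\mathbb R^d$ on the affine hull of its support, with mean $0$ and covariance $I$. The cell is *round* if $|z|^2\le n^{13}$ on its support.

A *split* writes $p=p_1+p_2$. Its *random child* $p'$ is chosen in proportion to mass. Then $\Pr_p$ is the average of $\Pr_{p'}$, and $\mathbb E\,\mathrm{Cov}_{p'}\preceq\mathrm{Cov}_p$. If one child has probability $q$, the split has entropy at most $q\log(e/q)$.

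We use three standard facts.

- **(F1)** If a random positive definite matrix satisfies $\mathbb EA\preceq I$, then $-\mathbb E\log\det A\ge\mathbb E\sum_\lambda(\lambda-1-\log\lambda)$, where $\lambda$ ranges over its eigenvalues. Each term is nonnegative, and is at least $\zeta^2/4$ when $|\lambda-1|>\zeta$.
- **(F2)** For every event $\mathcal A$, $Q(\mathcal A)\log(1/P(\mathcal A))\le \mathrm{KL}(Q\|P)+1$.
- **(F3)** Jump processes $Q,P$ with the same start and rates $\lambda_e,\lambda'_e$ satisfy $\mathrm{KL}(Q\|P)\le\mathbb E_Q\int\sum_e(\lambda_e-\lambda_e')^2/\lambda_e'\,ds$.

**Theorem 5 ([DV04]).** Given a distribution on $\mathcal X_{n,b}$ and $\gamma>0$, one can remove at most $\gamma$ of its mass so that, in the isotropic coordinates of what remains, every remaining point has $|z|^2=O(\frac n\gamma(b+\log\frac n\gamma))$. The time is polynomial in $n$ and the support size.

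In particular, any cell becomes round after removing at most an $n^{-10}$ fraction of its mass.

## B Directions That Are Not Exposed

Let $u$ be a finitely supported random vector in $\mathbb R^d$, where $d\le n$. Let $N\sim\mathcal N(0,\Sigma)$ be independent of $u$, and suppose that $X=u+N$ has mean $0$ and covariance $I$. Fix subspaces
$$\{0\}=F_0\subseteq F_1\subseteq\dots\subseteq F_r=\mathbb R^d,\qquad \dim F_j\le2^j.$$

Choose an orthonormal basis $E_j$ of each $F_j$ so that the event
$$\mathcal G=\{|\langle e,u\rangle|\le1/\zeta\text{ for all }j\text{ and }e\in E_j\}$$
has probability at least $1-\zeta/2$. Random bases work with probability at least $1/2$. Indeed, $|P_{F_j}u|^2\le\zeta^{-3/2}\dim F_j$ except with probability $\zeta^{3/2}$. For such $u$, a random unit vector of $F_j$ violates the bound with probability at most $2\exp(-\zeta^{-1/2}/2)$. Let $\mu$ be the law of $u$ given $\mathcal G$.

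A *letter* of level $j$ is a vector $e\in\pm E_j$. Its factor is $f_e(u)=1+\zeta\langle e,u\rangle/2$, which lies in $[1/2,3/2]$ on $\mathcal G$. For a *word* $\omega$, meaning a finite sequence of letters, let $f_\omega$ be the product of its factors. Let $\mu_\omega\propto f_\omega\mu$, with mean $m_\omega$, and put $A_\omega=\mathrm{Cov}(\mu_\omega)+\Sigma$. Let $U_{\omega,j}\subseteq F_j$ be spanned by the eigenvectors of the compression of $A_\omega$ to $F_j$ whose eigenvalues lie outside $[1-\zeta,1+\zeta]$.

Fix a unit vector $w$ and write $w_j=P_{F_j}w-P_{F_{j-1}}w$. A word $\omega$ *exposes $w$ at level $j$* if $|P_{U_{\omega,j}}w_j|>\zeta$.

A *random sequence of level $j$* is obtained by drawing $u\sim\mu$ and then drawing independent letters of level $j$, with probabilities $f_e(u)/(2\dim F_j)$. It is empty if $F_j=\{0\}$. Put
$$c_j(\delta)=(\delta K+2^j/K)/\zeta^2.$$

**Proposition 6.** If no word of length at most $K/\zeta^3$ exposes $w$ at any level, then $\langle w,X\rangle$ has Kolmogorov distance $o(1)$ from $\mathcal N(0,1)$.

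**Proposition 7.** Let $1/K\le\delta\le1$. Suppose that, for every $j$, the following event has probability at most $\exp(-\delta K/\zeta^3)$: a random sequence of level $j$ has a prefix of length at most $c_j(\delta)$ that exposes $w$ at level $j$. Then for every real $m$, the variable $t=\langle w,X\rangle+m$ satisfies
$$\Pr\big[|t|\ge\tfrac12\sqrt{\mathbb Et^2}\big]\ge\delta/r^7.$$

### B.1 Exponential tilts are mixtures of words

Fix a level $j$ and a duration $B>0$. For a *control* $v\in F_j$, define
$$\lambda_e(v)=\frac1{BK}+\frac2\zeta[\langle v,e\rangle]_+\qquad(e\in\pm E_j).$$
Then
$$\sum_e\lambda_e(v)f_e(u)=\sum_e\lambda_e(v)+\langle v,u\rangle.\tag{1}$$
To *append letters with control $v$* means to append each $e$ at Poisson rate $\lambda_e(v)f_e(u)$ for time $B$. The control $v_s$ at time $s$ may depend on the history. By (1), the likelihood of a history that appends $\omega'$, as a function of $u$, is proportional to
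$$f_{\omega'}(u)\exp\Big(-\int_0^B\langle v_s,u\rangle\,ds\Big).\tag{2}$$
If $|v_s|=O(1)$, the expected number of appended letters is
$$O(2^j/K+B2^{j/2}/\zeta)=O\big((B^2K+2^j/K)/\zeta\big).\tag{3}$$

For $\alpha\in F_j$, let $\nu_{\omega,\alpha}\propto e^{\langle\alpha,u\rangle}\mu_\omega$. Draw $u\sim\nu_{\omega,\alpha}$ and append letters to $\omega$ with control $\alpha/B$. We call the resulting random word $\omega^*$ the *completion* of $(\omega,\alpha)$. By (2), the posterior law of $u$ is $\mu_{\omega^*}$.

**Lemma 8.** Suppose the completion of $(\omega,\alpha)$ exposes $w$ at level $i$ with probability $\xi$. Let $u\sim\nu_{\omega,\alpha}$, and allow $N$ to have any mean. Then for all $y\in F_i$ and $a\in\mathbb R$,
$$\mathrm{Var}\langle y,X\rangle\ge2a\langle y,w_i\rangle-a^2|w_i|^2-(2\zeta+\xi)(|y|^2+a^2).$$

*Proof.* The variance is at least $\mathbb E\,y^TA_{\omega^*}y$. Suppose that $\omega^*$ does not expose $w$, and let $y'=y-P_{U_{\omega^*,i}}y$. Then $y^TA_{\omega^*}y\ge|y'|^2-\zeta|y|^2$, and
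$$|y'|^2\ge2a\langle y',w_i\rangle-a^2|w_i|^2\ge2a\langle y,w_i\rangle-a^2|w_i|^2-2\zeta|a||y|.$$
For the other words, use $y^TA_{\omega^*}y\ge0\ge2a\langle y,w_i\rangle-a^2|w_i|^2-|y|^2$. ∎

### B.2 Sweeps

Fix $j$, a duration $B\le r^3$ and $v\in\{w_j,-w_j\}$. In this subsection, $\sigma=|v|$ and $t=\langle v,X\rangle$. Start from a possibly random word $\omega_0$ with $\mathbb E\mu_{\omega_0}=\mu$, and draw $u\sim\mu_{\omega_0}$. A *sweep* appends letters with control
$$v_s=v-P_{U_{\omega_s,j}}v,$$
where $\omega_s$ is the current word. Put $\theta_s=\int_0^sv_{s'}\,ds'$ and $y=\theta_B/B$.

Let $P$ be the joint law of $X$ and the history $H$, and let $\pi$ be the law of $X$ given $H$. Define
$$\psi(a)=\log\mathbb E_\pi e^{a\langle y,X\rangle},\qquad\pi_a\propto e^{a\langle y,X\rangle}\pi.$$
We write $\mathbb E_a$ and $\mathrm{Var}_a$ for moments under $\pi_a$. By (2), under $\pi_a$ we have $u\sim\nu_{\omega_B,(a-B)y}$ and, independently, $N\sim\mathcal N(a\Sigma y,\Sigma)$.

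Define a second joint law $Q$, with the same distribution of $\omega_0$. Under $Q$, the letter $e$ is appended at rate $\lambda_e(v_s)\,\mathbb E_{\mu_{\omega_s}}f_e$. At the end, $X$ is drawn from $\pi_B$.

**Lemma 9.** $\ \mathrm{KL}(Q_H\|P_H)+\mathbb E_Q\int_0^Ba\psi''(a)\,da\le(\sigma^2+\zeta)B^2/2$.

*Proof.* The integral equals $\mathrm{KL}(\pi_B\|\pi)$, so the left side is $\mathrm{KL}(Q\|P)$. Put $M_s=m_{\omega_s}+\Sigma\theta_s$. In the ratio of the two joint densities, the jump factors cancel, and (1) gives
$$\log\frac{dQ}{dP}=\langle\theta_B,X\rangle-\int_0^B\langle v_s,M_s\rangle\,ds.$$
Under $Q$, the drift of $m_{\omega_s}$ is $\sum_e\lambda_e(v_s)\mathrm{Cov}_{\mu_{\omega_s}}(f_e,u)=\mathrm{Cov}(\mu_{\omega_s})v_s$. Hence $M_s$ has drift $A_{\omega_s}v_s$. Since $\mathbb E_Q[X\mid H]=M_B$, integration by parts yields
$$\mathrm{KL}(Q\|P)=\mathbb E_Q\int_0^B\theta_s^TA_{\omega_s}v_s\,ds.$$
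We have $\theta_s\in F_j$, $|\theta_s|\le\sigma s$ and $|P_{F_j}A_{\omega_s}v_s-v_s|\le\zeta$. The last integral is therefore at most $|\theta_B|^2/2+\zeta B^2/2$. ∎

Call the sweep *regular* if, under $Q$, each of the following words exposes $w$ at level $j$ with probability $O(\zeta)$:

- the word $\omega_s$, for $0\le s\le B$;
- the completion of $(\omega_B,(a-B)y)$, for $\zeta B\le a\le B$.

**Lemma 10.** For a regular sweep, except with $P$-probability $O(r^{-32})$, we have $|y-v|\le r^{-10}$, and the history determines a variable $T=\langle y,X\rangle+\mathrm{const}$ such that:

(a) $\mathbb E_\pi e^{BT}\le\exp(\sigma^2B^2/2+1)$;

(b) $\Pr_\pi[|T-t|>r^{-10}]\le r^{-10}$;

(c) if $B\le1$, then $\mathbb E_\pi[t^2;\,t\le2r^2/B]\ge\sigma^2-O(r^{-32})$.

*Proof.* **The moment generating function.** Let $\xi(a)$ be $\zeta+|y-v|$ plus the probability, given $H$, that the completion of $(\omega_B,(a-B)y)$ exposes $w$ at level $j$. Let $\bar\xi$ be its average over $[0,B]$. Regularity gives $\mathbb E_Q\bar\xi=O(\zeta)$. By Lemma 8,
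$$\mathrm{Var}_a\langle y',X\rangle\ge\sigma^2-4\xi(a)\qquad\text{for }y'\in\{v,\ y,\ (v+y)/2\}.\tag{4}$$
Thus $g(a)=\psi''(a)-\sigma^2+4\xi(a)$ is nonnegative, and Lemma 9 gives
$$\mathrm{KL}(Q_H\|P_H)+\mathbb E_Q\int_0^Bag(a)\,da=O(\zeta B^2).$$
By the inequalities of Markov and Pinsker, except with $P$-probability $O(\beta^3r^3)$ we have $\bar\xi\le\beta^3$ and $\int_0^Bag(a)\,da\le\beta^3B^2$. Fix such a history. In particular, $|y-v|\le\beta^3$.

Let $\chi(a)=\psi(a)-\sigma^2a^2/2$, so that $\int_0^Ba|\chi''(a)|\,da\le5\beta^3B^2$. Set $T=\langle y,X\rangle-\chi'(B)$. The identity $\chi(a)-a\chi'(B)=-\int_0^B\min(a,a')\chi''(a')\,da'$ gives
$$\big|\log\mathbb E_\pi e^{aT}-\sigma^2a^2/2\big|\le5\beta^3B^2\qquad(0\le a\le B).\tag{5}$$
This proves (a).

**Comparing $T$ with $t$.** By averaging, some $a\in[\beta B,2\beta B]$ has $g(a)+\xi(a)\le2\beta$. Fix this $a$. Since $\mathbb E_aT=\sigma^2a-\int_a^B\chi''=O(\beta B)$, we get $\mathbb E_aT^2\le\sigma^2+3\beta$.

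Let $\gamma=a/B$. For every event $\mathcal A$, Hölder's inequality gives
$$\mathbb E_\pi[t^2e^{aT};\mathcal A]\le\mathbb E_\pi[t^2;\mathcal A]^{1-2\gamma}(\mathbb E_\pi t^4)^\gamma(\mathbb E_\pi e^{BT})^\gamma.$$
The fourth moment of $t$ is $n^{O(1)}$ under both $\pi$ and $\pi_a$, because $|u|\le\sqrt n/\zeta$. Using (5) and $x^{1-2\gamma}\le x+2\gamma$, we obtain
$$\mathbb E_a[t^2;\mathcal A]\le(1+O(r^{-64}))\,\mathbb E_\pi[t^2;\mathcal A]+O(r^{-64}).\tag{6}$$

By (4) and (6), $\mathbb E_\pi t^2\ge\sigma^2-O(r^{-64})$ on the histories under consideration. The average of $\mathbb E_\pi t^2$ over all histories is at most $\sigma^2+\zeta$. So, after discarding further histories of probability $O(r^{-32})$, we have $\mathbb E_\pi t^2\le\sigma^2+r^{-32}$. Now (4) and (6) imply
$$\mathbb E_a(T-t)^2=2\mathbb E_aT^2+2\mathbb E_at^2-\mathbb E_a(T+t)^2=O(r^{-32}).\tag{7}$$
Also $\mathrm{KL}(\pi_a\|\pi)=\int_0^aa'\psi''(a')\,da'=O(\beta^2B^2)$. Chebyshev's and Pinsker's inequalities give (b).

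**The tail.** Let $B\le1$ and $M=r^2/B$. By (5), $\Pr_a[T>M]=O(e^{-r^2/2})$. If $t>2M$ and $T\le M$, then $t\le2(t-T)$. Hence (7) and Cauchy–Schwarz give $\mathbb E_a[t^2;t>2M]=O(r^{-32})$. Apply (4), and then (6) with $\mathcal A=\{t\le2M\}$, to obtain (c). ∎

### B.3 Proof of Proposition 7

Let $B=\sqrt\delta$ and start each sweep from the empty word. We first check regularity. Fix $a\ge\zeta B$, and consider the sweep under $Q$ followed by the completion of $(\omega_B,(a-B)y)$. Compare it with the reference process that draws $u\sim\mu$ and uses control $0$ for two periods of length $B$. The reference word is a prefix of a random sequence of level $j$.

In the first period, the reference rates given the history are $\mathbb E_{\mu_{\omega_s}}f_e/(BK)$. By (F3), this period contributes at most $6\delta K/\zeta^2$ to the relative entropy. Given $u$, the second period contributes at most the same amount. The two conditional laws of $u$ at time $B$ contribute at most
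$$\mathbb E_Q\mathrm{KL}(\pi_a\|\pi_B)=\mathbb E_Q\int_a^B(B-a')\psi''(a')\,da'\le B^2/\zeta,$$
by Lemma 9. The total is $O(\delta K/\zeta^2)$. By (F2), some prefix of length at most $c_j(\delta)$ exposes $w$ with probability $O(\zeta)$. By (3), the word is longer than $c_j(\delta)$ with probability $O(\zeta)$. So the sweep is regular.

Let $t_j=\langle w_j,X\rangle$. Average Lemma 10(c) over the history, for each sign of $v$. Under the original law of $X$, where $\mathbb Et_j^2=|w_j|^2$, this gives $\mathbb E[t_j^2;|t_j|>2r^2/B]=O(r^{-32})$. Therefore $\langle w,X\rangle=t'+t''$ with $|t'|\le2r^3/B$ and $\|t''\|_2=o(1)$.

Let $\mathcal A$ be the event in the proposition. If $|m|\ge10$, Chebyshev's inequality gives $\Pr[\mathcal A]\ge1/2$. Otherwise,
$$\sqrt3/2\le\|t\mathbf 1_{\mathcal A}\|_2\le(2r^3/B+10)\sqrt{\Pr[\mathcal A]}+o(1),$$
and so $\Pr[\mathcal A]\ge B^2/r^7$. ∎

### B.4 Proof of Proposition 6

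Let $B=r^3$ and draw $u\sim\mu$. Using this same $u$, perform $2r$ sweeps in succession, one for each $v=\pm w_j$. After each sweep, complete $(\omega_B,-By)$, so that the posterior of $u$ again has the form $\mu_\omega$. By (3), all the words involved, under $P$ or $Q$, have expected length $O(r^7K/\zeta)$. Markov's inequality shows that every sweep is regular.

Let $T_j^\pm$ be the variables from Lemma 10. Write $t_j=\langle w_j,X\rangle$ and $\sigma_j=|w_j|$, and let $\omega$ be the final word. Later posteriors average to earlier ones. By Markov's inequality, with probability $1-o(1)$ the word $\omega$ has length at most $K/(2\zeta^3)$, and the final posterior satisfies
$$\log\mathbb Ee^{BT_j^\pm}\le\sigma_j^2B^2/2+3\log r,\qquad\Pr\big[|T_j^\pm\mp t_j|>r^{-10}\big]\le r^{-8}\tag{8}$$
for all $j$ and both signs. We work under such a posterior.

Put $S_j=\sum_{i\le j}T_i^+$, $\psi_j(a)=\log\mathbb Ee^{aS_j}$ and $V_j=\sum_{i\le j}\sigma_i^2$. On the box $[0,3]\times[0,B]^2$, consider
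$$\Psi(a_0,a_+,a_-)=\log\mathbb E\exp(a_0S_{j-1}+a_+T_j^++a_-T_j^-)-\sigma_j^2(a_+-a_-)^2/2.$$

**$\Psi$ is nearly convex.** Take a unit direction $(h_0,h_+,h_-)$. The second derivative of the logarithmic term is the variance of $\langle y,X\rangle$ under a tilt of norm $O(B)$. Here $y\in F_j$ lies within $O(r^{-9})$ of $h_0\sum_{i<j}w_i+(h_+-h_-)w_j$. The corresponding completion exposes $w$ with probability $O(\zeta)$, by (3). Since the $w_i$ are orthogonal, Lemma 8 with $a=h_+-h_-$ gives $\nabla^2\Psi\succeq-O(r^{-9})I$. So $\Psi$ satisfies the convexity inequality on the box with additive error $O(r^{-3})$.

**Upper bound.** With $\gamma=a/B$, write
$$(a,a,0)=(1-\gamma)\Big(\frac a{1-\gamma},0,0\Big)+\gamma(0,B,0).$$
Convexity and (8) give
$$\psi_j(a)\le(1-\gamma)\,\psi_{j-1}\Big(\frac a{1-\gamma}\Big)+\sigma_j^2a^2/2+O(r^{-3}\log r).$$
Over at most $r$ iterations the argument grows by a factor $1+O(r^{-2})$. Hence $\psi_j(a)\le V_ja^2/2+o(1)$ for $0\le a\le2$.

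**Lower bound.** We show by induction that $\psi_j(a)\ge V_ja^2/2-O(jr^{-3}\log r)$ for $0\le a\le1$. Let $\gamma=a/(a+B)$ and $a'=(1-\gamma)a$. Then $(a',a',a')=(1-\gamma)(a,a,0)+\gamma(0,0,B)$, so
$$\Psi(a',a',a')\le(1-\gamma)\big(\psi_j(a)-\sigma_j^2a^2/2\big)+O(r^{-3}\log r).$$
By (8), $|T_j^++T_j^-|\le2r^{-10}$ outside an event of probability $2r^{-8}$. By Cauchy–Schwarz and the upper bound, this event contributes $O(r^{-4})$ to $\mathbb Ee^{a'S_{j-1}}$. That expectation is $\Theta(1)$, by the upper bound and the induction hypothesis. Thus $\Psi(a',a',a')\ge\psi_{j-1}(a')-O(r^{-4})$. Since $\gamma\le r^{-3}$, the induction step follows.

**Conclusion.** We have $\psi_r(a)=a^2/2+o(1)$ on $[0,1]$. By the continuity theorem for moment generating functions [Cur42], the law of $S_r$ tilted by $e^{S_r/2}$ converges to $\mathcal N(1/2,1)$. Undoing the tilt on compactly supported test functions shows that $S_r$ converges to $\mathcal N(0,1)$. This holds along every sequence of instances with $n\to\infty$, so the convergence is uniform.

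By (8), $S_r-\langle w,X\rangle$ tends to zero in probability. Averaging over the final posterior and restoring the complement of $\mathcal G$ completes the proof. ∎

## C Decomposing a Cell

We describe decompositions by trees whose nodes carry cells. At a *split node* the cell is split between two children. At a *choice node* every child inherits the cell. A *strategy* selects one child at each choice node. The associated *walk* follows the strategy and takes a random child at each split. Probabilities also include the coins used to build the tree.

Moving to a child of probability $q$ has *cost* $\log(1/q)$. Moving to one of $m$ children of a choice node has cost $\log m$.

Let $p_0$ be a round cell with isotropic coordinates $z\in\mathbb R^d$. For a cell $p\le p_0$, put $C_p=\mathrm{Cov}_p(z)+\eta I$. If a walk from $p_0$ ends at the random cell $p$, its *gain* is
$$\Delta=\log\det C_{p_0}-\mathbb E\log\det C_p\ge0.$$

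**Episodes.** An *episode* starts at $p_0$ and has a parameter $\delta$. This is either a power of two in $[1/K,1]$ or $1/\zeta$. The episode maintains subspaces $G_1\subseteq\dots\subseteq G_r=\mathbb R^d$, all but the last initially zero. Let $J=\zeta^{-3}$.

At the current cell $p$, apply the setup of Appendix B, with fresh bases, to
$$u=C_p^{-1/2}(z-\mathbb E_pz),\qquad\Sigma=\eta C_p^{-1},\qquad F_j=C_p^{1/2}G_j.$$

1. Suppose some level $j$ and some word $\omega$ of length at most $c_j(\delta)$ satisfy $\dim U_{\omega,j}>2^j/(4J)$. Split $p$ into $p\phi$ and $p(1-\phi)$, where $\phi=2^{-|\omega|-1}f_\omega\mathbf 1_{\mathcal G}$.
2. Otherwise, create a choice node. One option ends the episode. If fewer than $J$ *updates* have been made, there is also one option for each candidate $(\omega,j)$. It updates $G_{j-1}$ to $G_{j-1}+C_p^{-1/2}U_{\omega,j}$.

Candidates have $j\ge2$ and $|\omega|\le c_j(\delta)$. If $\delta=1/\zeta$, all such pairs are candidates. If $\delta\le1$, the candidates of level $j$ are the prefixes of $\lceil n\exp(\delta K/\zeta^3)\rceil$ independent random sequences of level $j$.

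Updates preserve the inclusions and the bounds $\dim G_j\le2^j$. In Step 2, every word of length at most $c_1(\delta)$ has $U_{\omega,1}=\{0\}$, so it exposes nothing at level 1. Each node is processed in time $2^{\tilde O(K)}\mathrm{poly}(|S|)$.

**Lemma 11.** Under any strategy, an episode takes $2^{\tilde O(K)}$ steps in expectation and has expected cost $\tilde O(\delta K+\Delta/K)$.

*Proof.* There are at most $J+1$ choices, each of cost $\tilde O(\delta K)$.

Consider a split at level $j$, and let $q$ be the probability of the child $p\phi$. Then $q\ge4^{-c_j(\delta)-1}$, so the split has entropy $O(q\,c_j(\delta))$. Moreover $C_p^{-1/2}C_{p\phi}C_p^{-1/2}=A_\omega$.

Let $D_i$ be the log-determinant of the quadratic form $C_p$ on $G_i$. By (F1), no $D_i$ increases in expectation, and $D_j$ decreases by at least $q2^j\zeta^2/(16J)$. By eigenvalue interlacing, $D_r$ also decreases by at least this amount.

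The eigenvalues of $C_p$ lie in $[\eta,2n^{13}]$, so $\sum_i2^{-i}D_i$ ranges over an interval of length $O(r^3)$. Applying this between consecutive updates gives $\mathbb E\sum q=\tilde O(1)$, where the sum is over splits. This bounds the number of steps. Updates do not change $D_r$, so also $\mathbb E\sum q2^j=\tilde O(\Delta)$. Together these give $\mathbb E\sum q\,c_j(\delta)=\tilde O(\delta K+\Delta/K)$. ∎

For an affine function $t$, write $\tau(p)=\sqrt{\mathbb E_pt^2}$. Call $p$ *finished* for $t$ if $\Pr_p[|t|\le\tau(p)/r]\le\epsilon_n$. Here $\epsilon_n$ is a fixed sequence that tends to zero sufficiently slowly.

**Lemma 12.** For every affine $t$ that is nonconstant on $p_0$, there is a strategy such that, with probability $1-o(1)$, the final cell $p$ satisfies one of the following:

- $\tau(p)<\eta^{1/4}\tau(p_0)$;
- $\delta\le1$ and $\Pr_p[|t|\ge\tau(p)/4]\ge\delta/r^8$;
- $\delta=1/\zeta$ and $p$ is finished.

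*Proof.* Scale $t$ so that $t=\langle g,z\rangle+\mathrm{const}$ with $|g|=1$. Then $\tau(p_0)\ge1$. At a choice node, let $w=C_p^{1/2}g/|C_p^{1/2}g|$. Choose a candidate that exposes $w$ if one is available, and otherwise end the episode.

Consider the potential
$$\sum_{j=1}^{r-1}\log\Big(\eta+\min_{g'\in G_j}(g-g')^TC_p(g-g')\Big).$$
It is concave and increasing in $C_p$, so splits do not increase its expectation. An update decreases the minimum for $G_{j-1}$ by at least $\zeta^2g^TC_pg$. Since $g^TC_pg\ge\eta$, the potential drops by at least $\zeta^2/2$. It starts below $r$ and stays above $r\log\eta$. The expected number of updates is therefore $O(r^3/\zeta^2)=o(J)$.

When $\delta\le1$ and the hypothesis of Proposition 7 fails, the candidates include an exposing word except with probability $e^{-n}$. So, with probability $1-o(1)$, the final cell satisfies the hypothesis of Proposition 7 if $\delta\le1$, and that of Proposition 6 if $\delta=1/\zeta$.

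These propositions apply to $t$ plus independent Gaussian noise of variance $\eta$. Assume $\tau(p)\ge\eta^{1/4}\tau(p_0)$. Then the noise exceeds $\tau(p)/r$ in magnitude with probability $n^{-\omega(1)}$. Proposition 7 now gives the second alternative. A Gaussian with second moment at least $\tau(p)^2$ lies in $[-2\tau(p)/r,2\tau(p)/r]$ with probability $O(1/r)$, so Proposition 6 gives the third. ∎

## D Constructing the Dictionary

### D.1 Very rare scales

Scales of probability below $1/K$ can be too numerous for us to spend a choice on each. We remove them without making choices.

**Lemma 13.** For a round cell $p_0$, a search taking time $2^{\tilde O(K)}\mathrm{poly}(|S|)$ returns either nothing or a split with gain $\Delta=\Omega(1)$ and entropy $\tilde O(\Delta/K)$. If some affine $t$ has $\Pr_{p_0}[|t|\ge\tau(p_0)/100]<1/K$, it returns a split with probability at least $1-e^{-n}$.

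*Proof.* Let $q=\Pr[|z|^2>8n]$ and $L=\mathbb E[|z|^2;|z|^2>8n]\ge8nq$. If $L\ge0.001$, split off this event. Bound the log-determinant by half the trace on the smaller child, and by the trace minus $d$ on the other. This gives $\Delta\ge L/2-qd-2\eta d\ge L/4$. Roundness implies $q\ge n^{-14}$, so the entropy is $O(q\log n)=\tilde O(\Delta/K)$.

Otherwise, search for a unit vector $v'$ with
$$\mathbb E\big[\langle v',z\rangle^2;\ \langle v',z\rangle^2\le K/20\big]\le0.1.\tag{9}$$
If one is found, split off the event $\langle v',z\rangle^2>K/20$, which has probability at most $20/K$. The entropy is $\tilde O(1/K)$. The larger child has variance at most $0.2$ along $v'$, so $\Delta=\Omega(1)$ by (F1).

One trial of the search draws $m=O(n\log n)$ points. It tests the bottom eigenvector of the empirical mean of $zz^T\mathbf 1[|z|^2\le8n]$.

Suppose $t$ is as in the statement, and let $Y=\{|t|\ge\tau(p_0)/100\}$. Cauchy–Schwarz gives $|\mathbb Et|\le\tau(p_0)/50$. So the unit vector $v$ along the linear part of $t$ has $\langle v,z\rangle^2\le0.001$ outside $Y$.

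A trial avoids $Y$ with probability at least $(1-1/K)^m=2^{-\tilde O(K)}$. Given this, the matrix Chernoff bound shows that, with probability at least $1/2$, the empirical matrix is within $0.01$ of its conditional mean in operator norm. Its bottom eigenvector then has $\mathbb E[\langle v',z\rangle^2;Y^c]\le0.021+L$. The event $Y$ contributes at most $0.05$ to (9), so the trial succeeds. We run $2^{\tilde O(K)}$ trials. ∎

### D.2 The full tree

The root carries the constant cell $1$. The tree repeats the following *stage*.

1. Use Theorem 5 to split off and abandon at most an $n^{-10}$ fraction of the cell, leaving a round cell $p_0$.
2. If Lemma 13 returns a split, perform it.
3. Otherwise, create a choice node with one child for each allowed $\delta$, and run the corresponding episode.

**Lemma 14.** Under any strategy, if the walk is stopped after an expected number $R<\infty$ of stages, then the gains of these stages satisfy $\mathbb E\sum\Delta\le\tilde O(K^2)+O(n^{-9}R)$.

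*Proof.* Let $\Phi(p)$ be the logarithm of the number of integer points in the ellipsoid $\eta^{-1}\mathrm{Cov}_p(x)^{1/2}\mathcal B^n$, where $\mathcal B^n$ is the unit ball. Then $0\le\Phi\le\tilde O(nb)$.

Let $p_0$ be round. In its isotropic coordinates, the integer vectors parallel to its affine hull form a full-rank lattice. This lattice contains all differences of support points, so its covering radius is $n^{O(1)}$. For $C\succeq\eta I$, the ellipsoid $\eta^{-1}C^{1/2}\mathcal B^d$ contains a ball of radius $\eta^{-1/2}=n^{\omega(1)}$. Tiling by Voronoi cells shows that its number of lattice points is its volume divided by the covolume, up to a factor $1\pm n^{-\omega(1)}$. Thus every $p\le p_0$ satisfies
$$\Phi(p)\le\Phi(p_0)+\tfrac12\log\det C_p+n^{-\omega(1)}.$$
The next outlier removal increases $\log\det C_p$ by at most $2n^{-9}$. So between consecutive round cells, the expectation of $\Phi$ falls by at least $\Delta/2-O(n^{-9})$, where we set $\Phi=0$ once the walk stops. Summing proves the lemma. ∎

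**Lemma 15.** Let $t$ be affine, with $1\le|t|\le2^{\mathrm{poly}(n)}$ on $S$. There are a strategy and a stopping rule under which the walk has expected cost $\tilde O(K)$, has expected length $2^{\tilde O(K)}$, and stops at a finished cell with probability $1-o(1)$.

*Proof.* We stop if the cell is finished at the start or end of an episode. We also stop, unsuccessfully, if the cell is abandoned, or if the search fails although $t$ meets the condition of Lemma 13.

Let $Z=\lfloor\log_2|t|\rfloor$, which takes $\mathrm{poly}(n)$ values. Let $\Theta$ be one plus the entropy of $Z$ under the current cell, and set $\Theta=0$ after stopping. This is a nonnegative supermartingale that starts at $O(\log n)$. We will choose each $\delta$ so that the episode decreases $\mathbb E\Theta$ by at least $\delta/r^{O(1)}$.

At Step 3, let $s_0$ be the power of two in $(\tau(p_0)/200,\tau(p_0)/100]$. Put $s_i=2^{-2ri}s_0$ and $q_i=\Pr_{p_0}[|t|\ge s_i]$. Since $q_0\ge1/K$, some $i\le r$ has $q_{i+1}\le2q_i$. Fix this $i$.

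Call the final cell $p$ of the episode *small* if $\tau(p)<4s_{i+1}$. The first alternative of Lemma 12 implies that $p$ is small. On a small cell, Markov's inequality gives $\Pr_p[|t|\ge s_i]\le q_i/2$. This event is determined by $Z$. Also $\mathrm{KL}(\mathrm{Ber}(q')\|\mathrm{Ber}(q))\ge q/8$ whenever $q'\le q/2$. Hence the episode decreases the expected entropy of $Z$ by at least $\Pr[\text{small}]\,q_i/8$. There are two cases.

- **$q_i\le r^{-9}$.** Choose a power of two $\delta\in[20r^8q_i,40r^8q_i]$. A cell that is not small and satisfies the second alternative has $\Pr_p[|t|\ge s_{i+1}]\ge10q_{i+1}$. By Markov's inequality, such cells have probability at most $0.1$. So the final cell is small with probability at least $0.8$, and the decrease is $\Omega(\delta/r^8)$.
- **$q_i>r^{-9}$.** Choose $\delta=1/\zeta$. The final cell is small or finished with probability $1-o(1)$. Stopping decreases $\Theta$ by at least one more, so the decrease is $\Omega(r^{-9})$.

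It follows that $\mathbb E\sum\delta=\tilde O(1)$. Since $\delta\ge1/K$, the expected number of episodes is $\tilde O(K)$. Every other completed stage has gain $\Omega(1)$. Apply Lemma 14 to finite truncations of the walk and let the truncation grow. This gives $R=\tilde O(K^2)$ and $\mathbb E\sum\Delta=\tilde O(K^2)$.

The walk stops unsuccessfully with probability at most $R(n^{-10}+e^{-n})=o(1)$. Outlier removal has total expected cost $o(1)$. By Lemmas 11 and 13, the remaining expected cost is $\tilde O(K\,\mathbb E\sum\delta+K^{-1}\mathbb E\sum\Delta)=\tilde O(K)$. The bound on the length follows from Lemma 11. ∎

### D.3 Proof of Theorem 3

Build only the nodes whose accumulated cost and depth are at most $r$ times the bounds of Lemma 15. At each depth, the quantities $e^{-\mathrm{cost}}$ sum to at most 1. So there are $2^{\tilde O(K)}$ such nodes.

For each of their cells $p$, with its own isotropic coordinates $z$, put $\bar z=(1,z)/\sqrt{r(n+1)}$. The dictionary contains the product of $p\,\mathbf 1[|\bar z|\le1]$ with each monomial in $\bar z$ of degree at most $D=O(r^3\sqrt n)$.

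Fix a halfspace $h$. By Cramer's rule, $h=\mathbf 1[t>0]$ on $S$ for some affine $t$ as in Lemma 15. Given the coins, let $\mathcal P$ be the set of retained nodes at which the walk stops with a finished cell. The strategy takes one child at each choice node, so $\sum_{p\in\mathcal P}p\le1$ pointwise. By Markov's inequality, the expected total mass of $\mathcal P$ is $1-o(1)$.

On $p\in\mathcal P$ we have $t=\tau(p)\sqrt{r(n+1)}\,\langle a_p,\bar z\rangle$ for a unit vector $a_p$. By Jackson's theorem, some polynomial $\varphi:[-1,1]\to[0,1]$ of degree $D$ is within $1/r$ of $\mathbf 1[s>0]$ whenever $|s|\ge1/(r\sqrt{r(n+1)})$. Define
$$g=\sum_{p\in\mathcal P}p\,\mathbf 1[|\bar z|\le1]\,\varphi(\langle a_p,\bar z\rangle).$$
Then $0\le g\le1$. On each finished cell the average error is at most $\epsilon_n+2/r$, so the expected total error is $o(1)$. A polynomial of degree $D$ that is bounded by 1 on $[-1,1]$ has coefficient sum $2^{O(D)}$. Hence the coefficients of $g$ have $\ell_1$-norm $2^{\tilde O(K)}$. ∎

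## E Learning Algorithms

We first compete with $f=\Gamma(h_1,\dots,h_{k'})$, where $k'$ is constant, the $h_i$ are halfspaces and $\Gamma:\{0,1\}^{k'}\to[0,1]$. The loss may be the square loss or the absolute loss.

Substitute the approximations from Theorem 3 into the multilinear extension of $\Gamma$. The result $g$ takes values in $[0,1]$ and approximates $f$ with expected error $o(1)$. It is a linear combination of products of at most $k'$ dictionary elements. Let $M=2^{\tilde O(K)}$ bound both the number of these products and the $\ell_1$-norm of the coefficients.

The learner draws $m=M^5$ labeled examples and $m-1$ unlabeled examples, and fixes its coins. To predict at $x$, it does the following.

1. It adds $x$ to the unlabeled examples and builds the dictionary for the sorted multiset of all $2m$ inputs.
2. It minimizes the loss on the labeled examples, to accuracy $1/n$, over combinations of the products with $\ell_1$-norm at most $M$. This is a convex program.
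3. It returns the value at $x$, clipped to $[0,1]$.

For the analysis, give the unlabeled examples their labels and pair them with the labeled examples. Swapping the members of a pair changes neither the joint distribution nor the dictionary. Symmetrization and the Rademacher bound for $\ell_1$ balls [BM02] show that the expected largest difference between the losses on the two halves is $O(M^2\sqrt{\log M/m})=o(1)$. The $m$ unlabeled examples, including $x$, play symmetric roles. So the expected loss at $x$ is at most the loss of $f$ plus $o(1)$.

By Markov's inequality, a run has excess loss at most $\epsilon/4$ with probability $\Omega(\epsilon)$. We make $O(1/\epsilon)$ runs and select the best on $\mathrm{poly}(1/\epsilon)$ fresh examples. This gives excess loss at most $\epsilon/2$ with probability $0.9$.

*Proof of Theorem 2.* Use the absolute loss. In each run, threshold the prediction at a uniformly random point of $[0,1]$. The expected classification error equals the absolute loss. ∎

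*Proof of Theorem 1.* Clipping a network to $[0,1]$ cannot increase its loss. Rounding the result down to a multiple of $\epsilon/8$ increases the loss by at most $\epsilon/4$. For each of the $2^k$ activation patterns, every pre-activation and the output are affine in $x$. So the rounded network is a function of $O(2^k(k+1/\epsilon))$ halfspaces, and the learner above applies. ∎

## F Running Time Lower Bound for Proper Learning

*Proof of Theorem 4.* By [Din07] and the linear-size reductions of [PY91], there is a constant $\gamma>0$ with the following property. A 3SAT formula of size $s$ reduces in polynomial time to an integer $\kappa$ and a bounded-degree graph on $N=s\,\mathrm{polylog}(s)$ vertices. The minimum vertex cover has size at most $\kappa$ if the formula is satisfiable, and at least $\kappa+\gamma N$ otherwise.

We use one coordinate for each vertex and one more coordinate $*$. The samples are:

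- $100N$ copies of $(e_*,1)$;
- one copy of $(e_*+10e_v,1)$ for each vertex $v$;
- two copies of $(e_*+e_u+e_v,0)$ for each edge $uv$.

A ReLU with a nonpositive coefficient has total loss at least $100N$. A positive coefficient can be absorbed into the weights, and a bias into $w_*$. So it suffices to consider $[\langle w,x\rangle]_+$.

**(Completeness)** Given a cover of size at most $\kappa$, set $w_*=1$, set $w_v=-1$ on the cover, and set $w_v=0$ elsewhere. The total loss is at most $\kappa$.

**(Soundness)** If $w_*<0.9$, the total loss exceeds $N$. Otherwise, let $C=\{v:w_*+10w_v\le0\}$. Each vertex of $C$ contributes loss 1. Each edge with no endpoint in $C$ has $w_*+w_u+w_v>0.72$, and so contributes more than 1. Adding one endpoint of each such edge to $C$ gives a cover. In both cases the total loss is at least the size of a minimum cover.

There are $O(N)$ samples, so the average losses in the satisfiable and unsatisfiable cases differ by a constant. Running a proper learner with time $2^{O(n^{1-c})}$ on the uniform distribution over these samples would decide 3SAT in time $2^{O(s^{1-c/2})}$. This contradicts Hypothesis 1. ∎
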